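# Bipartite Stochastic Block Models with Logarithmic Clusters at the Planted Clique Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery in bipartite stochastic block models whose right clusters may overlap arbitrarily. Suppose that both sides have $\Theta(n)$ vertices and that the edge probabilities are fixed. Neumann showed that $k$ clusters can be recovered if $\ell\delta\gtrsim kn\log n$, where $\ell$ is the size of the smallest left cluster and $\delta$ is the smallest symmetric difference of two right clusters. He conjectured that this tradeoff between $\ell$ and $\delta$ is optimal. We give a polynomial-time algorithm which needs only $\ell\gtrsim\sqrt{n\log n}$ and $\delta\gtrsim\log n$, for any number of clusters, any overlaps and any imbalance. The bound on $\delta$ is optimal up to a constant factor. The exponent in the bound on $\ell$ is optimal under the planted clique conjecture.

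## 1 Introduction

In many bipartite graphs, a group of vertices on one side is characterized by a few vertices on the other side. For example, two groups of customers may share most of their taste and differ only in a handful of products. How large must the groups be before an efficient algorithm can find such small differences?

Neumann [17] proved that differences of size $n^\varepsilon$ can be found if there are constantly many groups, each of size roughly $n^{1-\varepsilon}$ or more. We show that groups of size roughly $\sqrt n$ suffice, however many there are, even if the differences are logarithmic.

Our algorithm has three steps. It computes a polynomially long list of sets which contains every right cluster (Section 3). It uses the list to find the left clusters (Section 4). It then obtains the right clusters by thresholding degrees (Section 5).

**Bipartite Stochastic Block Models.** We use the model of [17]. The graph $G=(U\cup V,E)$ has $|U|=m$ left and $|V|=n$ right vertices, and we put $N=m+n$. The *left clusters* $U_1,\dots,U_k$ partition $U$. The *right clusters* $V_1,\dots,V_k$ are arbitrary subsets of $V$. Edges are independent. A vertex $u\in U_i$ is joined to $v$ with probability $p$ if $v\in V_i$, and with probability $q<p$ otherwise. The task is to output all pairs $(U_i,V_i)$. We write
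$$\ell=\min_i|U_i|,\qquad \delta=\min_{i\ne j}|V_i\triangle V_j|.$$

Let $\sigma^2=\max\{p(1-p),q(1-q)\}$. Besides mild lower bounds on $\sigma^2$ and $\ell$, Theorem 1 of [17] requires
$$\frac{(p-q)^2}{\sigma^2}\,\ell\delta> Ck\,(n+m\log m).\tag{1}$$

**Main Theoretical Results.** We replace (1) by two separate conditions. Neither involves $k$, and $n$ enters only through a logarithm.

**Theorem 1.** *There is an absolute constant $C$ and an algorithm with the following property. If*
$$\ell\ge \frac{C\sqrt{m\log N}}{p-q}\qquad\text{and}\qquad \delta\ge\frac{C\log m}{(p-q)^2},\tag{2}$$
*then on input $G,p,q$ it returns all pairs $(U_i,V_i)$ with probability $1-O(m^{-2})$. Its running time is $N^{O((p-q)^{-2}\log(2/(p-q)))}$, which is polynomial whenever $p-q$ is bounded away from zero.*

To interpret the theorem, let $m=\Theta(n)$ and fix $p$ and $q$. The following guarantees allow arbitrary overlaps. The last column considers $k=n^{0.49}$ left clusters of equal size.

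| Method | Main requirement | $\delta$ needed in the example |
|---|---|---|
| Neumann [17] | $\ell\delta\gtrsim kn\log n$ | $n^{0.98}\log n$ |
| Relaxed $k$-means [10] | $\ell\delta\gtrsim n$ | $n^{0.49}$ |
| Comparing neighborhoods | $\delta\gtrsim\sqrt{n\log n}$ | $\sqrt{n\log n}$ |
| Theorem 1 | $\ell\gtrsim\sqrt{n\log n}$ and $\delta\gtrsim\log n$ | $\log n$ |

Our second result gives polynomial time also when $p-q$ tends to zero.

**Theorem 2.** *Let $\gamma=(p-q)/\log\log N$. For every fixed integer $D\ge1$ there is a constant $C_D$ such that, if*
$$\ell\ge C_D\,\gamma^{-D}\sqrt{m\log N}\qquad\text{and}\qquad\delta\ge C_D\,\gamma^{-4}(m/\ell)^{2/D}\log N,$$
*then all pairs $(U_i,V_i)$ can be computed from $G,p,q,\ell$ in time $N^{O(D)}$ with probability $1-O(m^{-2})$.*

For example, let $m=\Theta(n)$, $0<\varepsilon<1/2$ and $D=\lceil2/\varepsilon\rceil$. Then $\ell\ge n^{1/2+\varepsilon}$ and $\delta\ge n^\varepsilon$ suffice as long as $p-q\ge n^{-\varepsilon^2/5}$.

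It was conjectured in [17] that the tradeoff $\ell\delta\approx n$ is asymptotically optimal. Theorem 1 shows that it is not, and leads to the correct boundary $\max\{\ell,\delta\}\approx\sqrt n$. We use the *planted clique conjecture* in the following form: for fixed $\rho\in(0,1)$ and $\zeta<1/2$, no polynomial-time algorithm finds, with probability $1-o(1)$, a clique of size $\lceil n^\zeta\rceil$ planted uniformly in $G(2n,\rho)$.

**Theorem 3.** *Fix $0<q<p\le1$ and $a,a'\in(0,1)$, and let $m=n$.*

1. *If $\max\{a,a'\}>1/2$, a polynomial-time algorithm solves all instances with $\ell\ge n^a$ and $\delta\ge n^{a'}$ with probability $1-o(1)$.*
2. *If $\max\{a,a'\}<1/2$, no such algorithm exists under the planted clique conjecture, even for $k=2$.*
3. *If $1\le\delta\le\log m/(2\log(1/q))$, every algorithm fails with probability $1-o(1)$ on some instance with this $\delta$, $k=2$ and $\ell\ge m/3$.*

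The lower bounds and the case $a'>1/2$ are standard. The new part is the case $a>1/2$.

Our results are theoretical: the exponents in the running times are large, and we report no experiments. When $p-q$ is too small for Theorem 2, we do not improve the polynomial-time guarantee of [17].

## 2 Related Work

**Stochastic Block Models.** Zhou and Amini [21], Ndaoud, Sigalla and Tsybakov [16], Braun and Tyagi [1] and Qing [18] study bipartite models in which both sides are partitioned. Their conditions depend on the number or the balance of the blocks. Overlapping sets $V_i$ can split $V$ into $n$ blocks of size one.

If the $V_i$ are disjoint, or if $k$ is bounded, one can exploit $\ell\gtrsim\sqrt{m\log N}$ by grouping right vertices with similar neighborhoods, in the spirit of the thresholding algorithm of Chen and Xu [4]. These special cases already go beyond (1). The difficulty in Theorem 1 lies in polynomially many overlapping clusters, where no two right vertices need be alike. Planted clique lower bounds for dense subgraphs were developed by Hajek, Wu and Xu [11].

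**Mixture Models.** Condition (1) comes from Mitra's algorithm [15]. For fixed $p,q$, the analysis of relaxed $k$-means by Giraud and Verzelen [10] gives exact recovery when
$$\min\{\delta,\ell\delta^2/n\}\gtrsim m/\ell+\log m.$$
This is the best previous general condition we know for unbalanced clusters.

For balanced Gaussian mixtures, spectral methods need squared separation about $\min\{\sqrt n,\sqrt k+k\sqrt{n/m}\}$ [9, 19]. Even, Giraud and Verzelen [9] show when $n$ can be replaced by the number of informative columns or of column blocks. Liu and Li [13] reach almost logarithmic squared separation, with a large unspecified polynomial number of samples.

Carpentier and Verzelen [3] consider random Gaussian centers with more clusters than dimensions. They show that low-degree polynomials need at least about $k^3$ samples at subpolynomial separation. In our model, with fixed $p,q$ and equal cluster sizes, Theorem 1 needs only $m\gtrsim k^2\log N$.

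**Population Recovery.** The rows of the biadjacency matrix are noisy copies of $k$ binary strings, as in noisy population recovery [8, 14, 20]. De, Saks and Tang [5] solve that problem to accuracy $\varepsilon$ without any separation, from $(k/\varepsilon)^{O(1)}$ samples, where the exponent is large and depends on the noise. See [6] for unbounded support. With $\varepsilon\approx\ell/m$, this corresponds to $\ell\ge m^{1-c}$ for a small $c=c(p,q)$.

**Techniques.** We borrow several ideas:

- isolating a string by a few coordinates, from Wigderson and Yehudayoff [20];
- combining a filter for distant strings with noise inversion on a few coordinates, from Lovett and Zhang [14] and [5];
- making progress whenever a majority vote errs, from Littlestone and Warmuth [12];
- producing a list by repeated filtering, from Diakonikolas, Kane and Stewart [7];
- cloning Bernoulli observations, from Brennan, Bresler and Huleihel [2].

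Our contribution is a way to combine them in which the variance never grows by more than a constant factor, while all guesses together are correct with inverse polynomial probability.

## 3 Listing Candidates for the Right Clusters

The *center* of cluster $i$ is the vector $c_i\in\{\pm1\}^V$ which equals $1$ exactly on $V_i$. For $u\in U_i$ we write $c_u=c_i$. We denote Hamming distance by $\operatorname{dist}$ and the Euclidean norm by $\|\cdot\|$, and we put $x_+=\max\{x,0\}$. In Sections 3 and 4, $\ell$ may be any known lower bound on the sizes $|U_i|$. The hypotheses below force $m$ to exceed a large constant, since $\ell\le m$.

### 3.1 Samples and Tests

A *$\lambda$-sample* is a random matrix $X\in\{\pm1\}^{U\times V}$ with independent entries and $\mathbf E X_{uv}=\lambda c_u(v)$. Its rows are denoted by $X_u$.

**Lemma 4.** *For every integer $L\ge1$, one can generate from $G$, in time polynomial in $N$ and $L$, a family of $L$ independent $\lambda$-samples with $\lambda=(p-q)/(2L)$.*

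*Proof.* Let $P_\pm$ be the law of $L$ independent signs with mean $\pm\lambda$. For each pair $(u,v)$ let $Y=(2\cdot\mathbf 1[uv\in E]-p-q)/(p-q)$. Then $\mathbf EY=c_u(v)$ and $|Y|\le1/(L\lambda)$. Draw the $L$ entries at position $(u,v)$ from
$$\tfrac12(P_++P_-)+\tfrac Y2(P_+-P_-).$$
This is a probability distribution, because pointwise
$$\frac{|P_+-P_-|}{P_++P_-}\le\tanh(L\operatorname{artanh}\lambda)\le L\lambda.$$
Averaging over $Y$ gives $P_{c_u(v)}$. To sample efficiently, draw the number of plus signs and then their positions. ∎

For a function $\psi$ on $\{\pm1\}^V$, let $\bar\psi(c)=\mathbf E\psi(y)$, where the $y_v$ are independent signs with means $\lambda c(v)$. The bar operation is multiplicative for functions of disjoint sets of columns.

We use two kinds of functions. The first is
$$\chi_{v,s}(y)=\tfrac12(1+sy_v/\lambda),\qquad s\in\{\pm1\}.$$
It satisfies $\bar\chi_{v,s}(c)=\mathbf 1[c(v)=s]$ and $|\chi_{v,s}|\le1/\lambda$. Thus it conditions exactly on one coordinate of the center, at a price in variance.

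The second is the *test* for a set $S\subseteq V$, signs $z\in\{\pm1\}^S$ and weights $w\in\mathbb Z_{\ge0}^S$:
$$\phi(y)=\frac{\mathbf 1[Z(y)\le10\|w\|]}{P},\qquad Z(y)=\sum_{v\in S}w_v(\lambda-z_vy_v).$$
Here $P$ is the probability of $Z(y)\le10\|w\|$ when the $y_v$ are independent with means $\lambda z_v$. For polynomially bounded weights, dynamic programming computes $P$ in polynomial time. If $S=\emptyset$, then $\phi=1$.

**Lemma 5.** *We have $0\le\phi\le1/0.99$ and $0\le\bar\phi(c)\le1$. If $c=z$ on $S$, then $\bar\phi(c)=1$. Moreover,*
$$\bar\phi(c)\sum_{v\in S:\,c(v)\ne z_v}w_v\le\frac{6\|w\|}{\lambda}.$$

*Proof.* Let $d$ be the sum in the display. Under the center $c$, the variable $Z$ has mean $2\lambda d$ and variance at most $\|w\|^2$. Chebyshev's inequality gives $P\ge0.99$. Changing $c(v)$ from $z_v$ to $-z_v$ makes $Z$ stochastically larger, so $\bar\phi\le1$. Finally,
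$$2\lambda d\,\Pr[Z\le10\|w\|]\le\mathbf E\big[Z\,\mathbf 1[Z\le10\|w\|]\big]+\mathbf E|Z-\mathbf EZ|\le11\|w\|.$$
Divide by $2\lambda P$. ∎

### 3.2 The Listing Algorithm

The algorithm weights the rows so as to single out one center. In each round it computes a weighted majority vector $b$. It then guesses a few columns where $b$ is wrong and a set of columns where $b$ is right, and updates the weights. We will show that a correct guess can be unlikely only if it leads to correspondingly large progress.

**Parameters.** The input is a $\lambda$-sample $X$ with $0<\lambda\le1/2$. Put
$$r=\lceil(72/\lambda)^2\rceil,\qquad J=\Big\lceil\frac{\log(1/\lambda)}{\log1.02}\Big\rceil,\qquad T=\lfloor\log_{4/3}(4m/\ell)\rfloor+1.$$
For $0\le t\le T$ put
$$\pi_t=\frac1{(t+1)(t+2)},\qquad\kappa_t=\frac{1-t/(4T)}{\pi_t},\qquad e_t=\frac{\ell\pi_t}{12},\qquad\tau_t=3\sum_{t'<t}e_{t'}.$$
Since $\sum_t\pi_t<1$, we have $\tau_t\le\ell/4$. Form disjoint groups $R_0,\dots,R_T$ by placing each $u\in U$, independently, in $R_t$ with probability $\pi_t$. Some vertices belong to no group.

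**One Run.** A run maintains a set $K\subseteq V$ of decided columns, signs $z\in\{\pm1\}^K$, and two functions $f,g$ of the columns in $K$. Initially $K=\emptyset$ and $f=g=1$. Round $t=0,\dots,T-1$ has four steps.

1. *Vote.* For $v\notin K$ and $s=\pm1$ compute
$$\hat B_v=\frac{\kappa_t}\lambda\sum_{u\in R_t}f(X_u)X_{uv},\qquad\hat A_v(s)=\kappa_t\sum_{u\in R_t}(fg\chi_{v,s})(X_u).$$
Let $b_v=\operatorname{sign}\hat B_v$ for $v\notin K$, with $\operatorname{sign}0=1$, and let $b_v=z_v$ for $v\in K$. **Output all vectors within Hamming distance $2r$ of $b$.** For $v\notin K$ set
$$x_v=\lfloor\hat A_v(-b_v)-\tau_t-e_t\rfloor_+.$$
Stop if $x=0$ or if some $x_v>2m$.

2. *Guess errors.* Draw $r+1$ columns independently from $V\setminus K$, with probabilities $x_v^2/\|x\|^2$. Stop unless they are distinct. Name them $v_0,\dots,v_r$ so that $v_0$ has the smallest $x$-value, and add them to $K$ with $z_v=-b_v$. Multiply $f$ by the test for $\{v_1,\dots,v_r\}$ with signs $z$ and unit weights. Set $v_0$ aside with *score* $\xi_t=x_{v_0}$.

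3. *Guess correct columns.* Draw an integer $j\ge0$ with probability $2^{-j-1}$. Let $\rho=0$ if $j=0$, and $\rho=\min\{1,2^j\xi_t^2/\|x\|^2\}$ otherwise. Let $S$ contain each undecided column independently with probability $\rho$. Add $S$ to $K$ with $z_v=b_v$. Multiply $f$ by the test for $S$ with signs $z$ and weights $(x_v)_{v\in S}$.

4. *Condition.* If $J$ divides $t+1$, take a column $v$ of smallest score among those set aside in the last $J$ rounds. Multiply $g$ by $\chi_{v,z_v}$.

**The List.** Let
$$\Lambda=\Big[(\lambda/240)^{T}(2m)^{-2J}(5m^2n)^{-1}\Big]^{2(r+2)}.$$
Perform $\lceil12\Lambda^{-1}\log N\rceil$ runs with independent coins, using the same $X$ and the same groups. The list $\mathcal L$ consists of all their outputs.

### 3.3 Proposition and Analysis

**Proposition 6.** *There is an absolute constant $C$ such that, if $\lambda\ell\ge C\sqrt{m\log N}$, then $\mathcal L$ contains $c_1,\dots,c_k$ with probability at least $1-N^{-2}$. The running time is $N^{O(\lambda^{-2}\log(2/\lambda))}$.*

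The proposition makes no assumption on $\delta$. We assume its hypothesis throughout this subsection.

**The Groups.** Since $(4/3)^T=O(m/\ell)$, we have $T^4=O(m/\ell)$. Hence $\ell/T^4=\Omega(\ell^2/m)=\Omega(C^2\log N)$. For large $C$, this gives $e_t\ge1$ for all $t\le T$. By the Chernoff bound it also gives, with probability at least $1-N^{-4}$,
$$\Big|\frac{|U_i\cap R_t|}{\pi_t}-|U_i|\Big|\le\frac{|U_i|}{8T}\qquad\text{for all }i,t.$$
Fix groups with this property and let $m_{i,t}=\kappa_t|U_i\cap R_t|$. The factor $1-t/(4T)$ drops by $2/(8T)$ in each round, which compensates for the fluctuations. Thus
$$2|U_i|\ge m_{i,0}\ge m_{i,1}\ge\dots\ge m_{i,T}\ge|U_i|/2.$$

**Masses.** Fix a target center $c^*\in\{c_1,\dots,c_k\}$. Consider the start of round $t$ of a run in which all guesses have been correct, that is, $z=c^*$ on $K$. Define
$$\mu_i=m_{i,t}\bar f(c_i),\qquad\nu_i=\mu_i\,\bar g(c_i),\qquad M_t=\sum_i\mu_i,\qquad W_t=\sum_i\nu_i.$$
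All factors of $f$ and $g$ use disjoint sets of columns. Their bars lie in $[0,1]$ and equal $1$ at $c^*$. Therefore $\mu_i$ and $\nu_i$ are nonnegative and nonincreasing in $t$, and both are at least $\ell/2$ for the target. In particular,
$$\ell/2\le W_t\le M_t\le2m.$$

Let
$$B_v=\sum_i\mu_ic_i(v),\qquad A_v(s)=\sum_{i:\,c_i(v)=s}\nu_i,\qquad a_v=A_v(-c^*(v)).$$
Besides $M_t$ and $W_t$, we use a third potential:
$$\Psi_t=1+\sum_{v\notin K}(a_v-\tau_t)_+^2.$$
It is nonincreasing in $t$ and lies in $[1,5m^2n]$.

Let $H=\{v:b_v\ne c^*(v)\}$ be the set of errors of $b$. It is disjoint from $K$. Put $h=|H|$ and $F=V\setminus(K\cup H)$.

Call the round *accurate* if $|\hat B_v-B_v|\le e_t$ and $|\hat A_v(s)-A_v(s)|\le e_t$ for all $v\notin K$ and both $s$. Since $e_t\ge1$, in an accurate round every $v\notin K$ satisfies
$$(A_v(-b_v)-\tau_{t+1})_+\le x_v\le(A_v(-b_v)-\tau_t)_+\le W_t.$$
For $v\in F$ we have $A_v(-b_v)=a_v$. For $v\in H$ we have $A_v(-b_v)=A_v(c^*(v))\ge\ell/2\ge2\tau_{t+1}$. Hence
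$$(a_v-\tau_{t+1})_+\le x_v\le(a_v-\tau_t)_+\qquad(v\in F),\tag{3}$$
$$x_v\ge A_v(c^*(v))/2\ge\ell/4\qquad(v\in H).\tag{4}$$
In particular, an accurate round with $h>0$ does not stop in Step 1.

**Lemma 7.** *Suppose that all earlier guesses were correct, round $t$ is accurate, and Step 2 draws distinct columns of $H$. Let $\alpha_t=\min\{1,h\xi_t^2/\|x\|^2\}$. There is a set $\mathcal E_t$ of outcomes of Step 3, of probability at least $\alpha_t/4$, on which $S\cap H=\emptyset$ and*
$$M_{t+1}\le\frac34M_t,\qquad\alpha_t\ge\Big(\frac\lambda{60}\cdot\frac{\xi_t}{W_t}\cdot\frac{\Psi_{t+1}}{\Psi_t}\Big)^2.\tag{5}$$

*Proof.* We first show that the bound on $M_{t+1}$ holds whenever $S\cap H=\emptyset$. For $v\in H$ we have $c^*(v)\hat B_v\le0$, so $c^*(v)B_v\le e_t\le M_t/12$. Thus the centers that disagree with $c^*$ at $v$ have $\mu$-mass at least $M_t/3$.

Let $r_i$ be the number of columns among $v_1,\dots,v_r$ where $c_i$ and $c^*$ differ. Then $\sum_i\mu_ir_i\ge rM_t/3$. For the test $\phi$ of Step 2, Lemma 5 gives $r_i\bar\phi(c_i)\le6\sqrt r/\lambda$. Therefore
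$$M_t-M_{t+1}\ge\sum_i\mu_i\big(1-\bar\phi(c_i)\big)\frac{r_i}r\ge\Big(\frac13-\frac6{\lambda\sqrt r}\Big)M_t\ge\frac{M_t}4.$$

We turn to the second bound. If $\alpha_t>1/4$, take $\mathcal E_t=\{j=0\}$. This event has probability $1/2$, and the bound holds because $\xi_t\le W_t$ and $\Psi_{t+1}\le\Psi_t$.

Now let $\alpha_t\le1/4$. There is a $j\ge1$ with $2^j\alpha_t\in(1/4,1/2]$, and it is drawn with probability $2^{-j-1}\ge\alpha_t$. For this $j$ we have $1/4<\rho h\le1/2$, so $S$ avoids $H$ with probability at least $1/2$. Condition on both events. Then $S$ contains each column of $F$ independently with probability $\rho$.

Let $\phi_S$ be the test of Step 3, let $x_S$ be the restriction of $x$ to $S$, and put
$$d_i=\sum_{v\in F:\,c_i(v)\ne c^*(v)}x_v,\qquad d_i^S=\sum_{v\in S:\,c_i(v)\ne c^*(v)}x_v.$$
By Lemma 5,
$$\rho\,d_i\,\bar\phi_S(c_i)\le6\|x_S\|/\lambda+|d_i^S-\rho d_i|.$$
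Both $\|x_S\|$ and $|d_i^S-\rho d_i|$ have second moment at most $\rho\|x\|^2$. With $\Gamma=\|x\|^2/(hW_t^2)$ and $\rho^{-1/2}\le2\sqrt h$, we obtain
$$\mathbf E_S\sum_i\nu_i\,\bar\phi_S(c_i)\,d_i\le\frac{7W_t\|x\|}{\lambda\sqrt\rho}\le\frac{14\|x\|^2}{\lambda\sqrt\Gamma}.$$
Let $\mathcal E_t$ require in addition that this sum is at most $28\|x\|^2/(\lambda\sqrt\Gamma)$. By Markov's inequality, $\mathcal E_t$ has total probability at least $\alpha_t/4$.

Since $\alpha_t=(\xi_t/W_t)^2/\Gamma$, it remains to show that on $\mathcal E_t$,
$$\Psi_{t+1}\le\frac{60}{\lambda\sqrt\Gamma}\,\Psi_t.$$
For $\Gamma<2$ this follows from monotonicity, so let $\Gamma\ge2$. By (3), $\|x\|^2\le\Psi_t+hW_t^2$, and hence $\|x\|^2\le2\Psi_t$.

Let $a_v'\le a_v$ be the value of $a_v$ at the start of round $t+1$. For $v\in F$, (3) gives $(a'_v-\tau_{t+1})_+^2\le x_va'_v$. Consequently,
$$\Psi_{t+1}\le1+hW_t^2+\sum_{v\in F}x_va_v'\le\frac{2\|x\|^2}\Gamma+\sum_i\nu_i\bar\phi_S(c_i)d_i\le\frac{30\|x\|^2}{\lambda\sqrt\Gamma}\le\frac{60\,\Psi_t}{\lambda\sqrt\Gamma}.\qquad∎$$

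**The Guided Run.** For the analysis only, we define a run which knows the ground truth. After Step 1 it *succeeds* and stops if $h\le2r$; in this case $c^*$ has been output. Otherwise it *fails* and stops if the round is not accurate. In the remaining case it draws $r+1$ columns uniformly without replacement from $H$, performs Step 3 conditioned on $\mathcal E_t$, and makes the same updates as an ordinary run.

All guesses of the guided run are correct. It cannot complete round $T-1$, since then $M_T\le2m(3/4)^T<\ell/2$. So it either succeeds or meets an inaccurate round.

**Lemma 8.** *The guided run fails with probability at most $N^{-6}$, over $X$ and its own coins.*

*Proof.* The state at the start of round $t$ depends on $X$ only through the rows in $R_0,\dots,R_{t-1}$. Conditioned on the past, $\hat B_v$ and $\hat A_v(s)$ are therefore sums of independent terms. Their means are $B_v$ and $A_v(s)$, because $v\notin K$.

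The function $f$ is a product of $2t$ tests, and $g$ has at most $t/J$ factors. Thus $0\le f\le1.021^t$ and $|g|\le\lambda^{-t/J}\le1.02^t$. Each term is at most $1.05^t/(\lambda\pi_t)$ in absolute value. Since $M_t\le2m(3/4)^t$, the second moments of the terms sum to at most
$$\frac{\kappa_t^2}{\lambda^2}\,1.021^t\,1.02^{2t}\sum_{u\in R_t}\bar f(c_u)=\frac{\kappa_t}{\lambda^2}\,1.021^t\,1.02^{2t}M_t\le\frac{2m\cdot0.8^t}{\lambda^2\pi_t}.$$
By Bernstein's inequality, a given estimate errs by more than $e_t$ with probability at most
$$2\exp\Big(-\Omega\Big(\min\Big\{\frac{\lambda^2\ell^2}m\cdot\frac{\pi_t^3}{0.8^t},\ \frac{\lambda\ell\pi_t^2}{1.05^t}\Big\}\Big)\Big).$$
The ratio $\pi_t^3/0.8^t$ is bounded below by an absolute constant. Also $1.05^t/\pi_t^2=O((4/3)^t)=O(m/\ell)$. So the minimum is $\Omega(\lambda^2\ell^2/m)$, and the probability is at most $N^{-10}$ for large $C$. A union bound over at most $3nT$ estimates finishes the proof. ∎

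**Lemma 9.** *Fix $X$. Consider any sequence of random choices with which the guided run succeeds. An ordinary run begins with this sequence with at least $\Lambda$ times the probability that the guided run does.*

*Proof.* Suppose the sequence completes rounds $0,\dots,t^*-1$ and succeeds in round $t^*$. In a completed round we have $h>2r$. Each draw in Step 2 thus has probability at most $2/h$ in the guided run, and at least $\xi_t^2/\|x\|^2$ in the ordinary run. For Step 3 the ratio of the two probabilities is $\Pr[\mathcal E_t]\ge\alpha_t/4$. So the overall ratio is at least
$$\prod_{t<t^*}(\alpha_t/4)^{r+2}.$$

Consider a completed block of rounds $t_0,\dots,t_0+J-1$, where $J$ divides $t_0$. Let $\xi$ be its smallest score. After Step 4, only centers that agree with $c^*$ on the chosen column have positive $\nu$-mass. By (4) and monotonicity, $W_{t_0+J}\le2\xi$. Every round $t$ of the block therefore satisfies
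$$\frac{\xi_t}{W_t}\ge\frac{W_{t_0+J}}{2W_{t_0}}.$$
These bounds telescope over the blocks. In each of the fewer than $J$ remaining rounds, $\xi_t/W_t\ge1/(2m)$. Hence
$$\prod_{t<t^*}\frac{\xi_t}{W_t}\ge2^{-T}(2m)^{-2J}.$$
The ratios $\Psi_{t+1}/\Psi_t$ telescope to at least $(5m^2n)^{-1}$. By (5),
$$\prod_{t<t^*}\frac{\alpha_t}4\ge\Big[(\lambda/240)^T(2m)^{-2J}(5m^2n)^{-1}\Big]^2.$$
Raising this to the power $r+2$ gives $\Lambda$. ∎

*Proof of Proposition 6.* By Lemma 8 and Markov's inequality, with probability at least $1-2N^{-6}$ the matrix $X$ is such that the guided run succeeds with conditional probability at least $1/2$. Fix such an $X$.

No successful sequence is a prefix of another. Summing Lemma 9 over them shows that an ordinary run outputs $c^*$ with probability at least $\Lambda/2$. All runs therefore miss $c^*$ with probability at most $N^{-6}$. Take a union bound over the $k$ targets, and add $N^{-4}$ for the choice of the groups.

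One run takes time $N^{O(r)}$. Since $T=O(\log N)$ and $J=O(\log(2/\lambda))$, we have $\log(1/\Lambda)=O(r\log(2/\lambda)\log N)$. ∎

### 3.4 Listing When $p-q$ Is Small

If $\lambda$ is small, we cannot afford to guess $r$ errors. Instead we guess one vertex of the target cluster, filter by the distance to it, and settle for approximate centers.

**Algorithm.** Fix $D\ge1$. Let $I=\lceil\log_2\log_2N\rceil$ and $\beta=(\ell/(2m))^{1/D}$. The input consists of $2DI$ independent $\lambda$-samples, which all branches use in the same order.

For each $u^*\in U$, start stage $0$ with $R=U$ and $K=\emptyset$. In stage $j\in\{0,\dots,D-1\}$, the set $K$ consists of $j$ columns with signs $z$. Put $\theta=m\beta^{j+1}$ and $F=V\setminus K$. Let $b=z$ on $K$ and $b=1$ on $F$. Repeat the following two steps $I$ times.

1. With a new sample $X$, compute for each $u\ne u^*$
$$\hat d_u=\frac12\sum_{v\in F}\big(1-X_{uv}X_{u^*v}/\lambda^2\big).\tag{6}$$
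Delete $u$ from $R$ if $\hat d_u>\eta$, where $\eta=3\lambda^{-2}\sqrt{|F|\log N}$.

2. With another new sample $X$, compute for $v\in F$ and $s=\pm1$
$$\hat A_v(s)=\sum_{u\in R}\chi_{v,s}(X_u)\prod_{w\in K}\chi_{w,z_w}(X_u).$$
If $\hat A_v(s)\le\theta/2$ for some $s$, delete $v$ from $F$ and set $b_v=-s$ for one such $s$.

Then output $b$. If $j<D-1$, branch over all $v\notin K\cup F$: add $v$ to $K$ with $z_v=-b_v$, and start stage $j+1$.

**Proposition 10.** *For fixed $D$ there is a constant $C$ such that, if $\lambda^D\ell\ge C\sqrt{m\log N}$, then with probability at least $1-N^{-2}$ every center is within distance $C\lambda^{-4}(m/\ell)^{2/D}\log N$ of some output. The running time is $N^{D+O(1)}$.*

*Proof.* Fix a center $c^*$ and a vertex $u^*$ of its cluster. Follow the branch which, after each stage, chooses the first $v\notin K\cup F$ with $b_v\ne c^*(v)$, as long as there is one. On this branch $z=c^*$ on $K$, and each new sample is independent of the current state. Call $u$ *live* if $u\in R$ and $c_u=z$ on $K$.

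The mean of $\hat d_u$ is the Hamming distance between $c_u$ and $c^*$ on $F$. The mean of $\hat A_v(s)$ is the number of live $u$ with $c_u(v)=s$, and its terms are bounded by $\lambda^{-D}$. By Hoeffding's inequality, with probability at least $1-N^{-3}$, all $\hat d_u$ on the branch have error at most $\eta$, and all $\hat A_v(s)$ have error at most $\ell/8\le\theta/4$. Assume this. Then the whole cluster of $c^*$ stays live.

Suppose that at most $m\beta^j$ vertices are live in stage $j$, as is true for $j=0$. After Step 1, the center of each live vertex differs from $c^*$ in at most $2\eta$ columns of $F$. Let $F'$ be what remains of $F$ after Step 2. In each column of $F'$, at least $\theta/4$ live vertices have a center that differs from $c^*$. Double counting gives
$$|F'|\le8\eta/\beta=\sqrt{Q|F|},\qquad Q=576\,\lambda^{-4}\beta^{-2}\log N.$$
After $I$ repetitions, $|F|\le QN^{2^{-I}}\le2Q$.

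If $b=c^*$ outside $F$, the output $b$ is close enough. Otherwise, let $v\notin K\cup F$ have $b_v\ne c^*(v)$. When $v$ was deleted, at most $3\theta/4<m\beta^{j+1}$ live vertices agreed with $c^*$ at $v$. For $j<D-1$, this proves the bound on live vertices for the next stage. For $j=D-1$ it is impossible, because $m\beta^D=\ell/2$. A union bound over the centers completes the proof. ∎

## 4 Recovering the Left Clusters

The list may contain many false candidates. We remove those that are far from all centers by asking each candidate to account for $\ell$ vertices.

**Selection Algorithm.** The input is a list $\mathcal L$, a radius $\Delta$ and two $\lambda$-samples $X,X'$. Say that $u$ *prefers* $c'$ to $c$ if $\langle X_u,c'\rangle\ge\langle X_u,c\rangle$. Let $\omega=\lceil96\lambda^{-2}\log N\rceil$.

Call $c\in\mathcal L$ *supported* if the following linear program has a solution $w\in[0,1]^U$:
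$$\sum_uw_u=\ell,\qquad\sum_{u\text{ prefers }c'\text{ to }c}w_u\le\omega\quad\text{for all }c'\in\mathcal L\text{ with }\operatorname{dist}(c,c')\ge4\Delta.$$
Greedily choose a maximal family of supported vectors with pairwise distances greater than $10\Delta$. Assign each $u$ to a chosen vector $\hat c$ which maximizes $\langle X'_u,\hat c\rangle$.

**Proposition and Analysis.** The separation needed does not depend on the length of the list.

**Proposition 11.** *Let $\Delta\ge16\lambda^{-2}\log m$, $\delta\ge30\Delta$ and $\lambda\ell\ge15\sqrt{m\log N}$. Suppose that every center is within distance $\Delta$ of $\mathcal L$, and that $\mathcal L,X,X'$ are independent. Then the algorithm returns $U_1,\dots,U_k$ with probability $1-O(m^{-2})$, in time polynomial in $N$ and $|\mathcal L|$.*

*Proof.* Let $c,c'$ be fixed vectors at distance $d\ge1$, and suppose $\operatorname{dist}(c,c_u)\le d/4$. Then $\langle X_u,c-c'\rangle/2$ is a sum of $d$ independent signs, and its mean is at least $\lambda d/2$. By Hoeffding's inequality,
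$$\Pr[u\text{ prefers }c'\text{ to }c]\le e^{-\lambda^2d/8}.\tag{7}$$

Fix $\tilde c_i\in\mathcal L$ within distance $\Delta$ of $c_i$. Let $c'\in\{\pm1\}^V$ be at distance $d\ge4\Delta$ from $\tilde c_i$. The probability that at least $\omega$ vertices of $U_i$ prefer $c'$ to $\tilde c_i$ is at most
$$\big(me^{-\lambda^2d/8}\big)^\omega\le e^{-\lambda^2d\omega/16}\le N^{-6d}.$$
There are at most $n^d$ such $c'$. So with probability at least $1-2N^{-4}$, this happens for no $i$ and no $c'$. Assume so.

Then each $\tilde c_i$ is supported, by the weights $w=(\ell/|U_i|)\mathbf 1_{U_i}$. Conversely, suppose that $c$ is supported by $w$ and has distance at least $4\Delta$ from every $\tilde c_i$. Fewer than $\omega$ vertices of $U_i$ prefer $c$ to $\tilde c_i$. The others prefer $\tilde c_i$ to $c$, so their total weight is at most $\omega$. Summing over $i$ gives
$$\ell\le2k\omega\le2m\omega/\ell,$$
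which contradicts $\lambda^2\ell^2\ge225\,m\log N$.

Thus every supported vector is within distance $5\Delta$ of a center. Two vectors near the same center are at distance at most $10\Delta$. Two vectors near different centers are at distance at least $20\Delta$. The algorithm therefore chooses exactly one vector $\hat c_i$ near each $c_i$.

These vectors are independent of $X'$, and $\operatorname{dist}(\hat c_i,c_i)\le\operatorname{dist}(\hat c_i,\hat c_j)/4$ for $j\ne i$. By (7), applied to $X'$, some vertex is misassigned with probability at most $mk\,e^{-20\lambda^2\Delta/8}\le m^{-38}$. ∎

## 5 Recovering the Right Clusters

**Thresholding Algorithm.** This step is the one from [17], with the midpoint as threshold. Given $U_i$, output the vertices of $V$ which have at least $\frac{p+q}2|U_i|$ neighbors in $U_i$.

**Proposition 12.** *If $(p-q)^2\ell\ge8\log N$, then thresholding on the true left clusters returns $V_1,\dots,V_k$ with probability at least $1-N^{-2}$.*

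*Proof.* By Hoeffding's inequality, the decision for a pair $(i,v)$ is wrong with probability at most $e^{-(p-q)^2\ell/2}\le N^{-4}$. There are at most $N^2$ pairs. ∎

The event in this proposition refers only to the true left clusters. It can therefore be combined with the earlier events by a union bound.

## 6 Proofs of the Theorems

*Proof of Theorem 1.* Use Lemma 4 to generate three independent $\lambda$-samples with $\lambda=(p-q)/6$. As the known lower bound on the cluster sizes, use $C\sqrt{m\log N}/(p-q)$.

By Proposition 6, the first sample yields a list containing all centers. By Proposition 11 with $\Delta=16\lambda^{-2}\log m$, the other two samples yield the left clusters. For large $C$, the hypotheses of both propositions follow from (2). Finally,
$$(p-q)^2\ell\ge(p-q)^2\ell^2/m\ge C^2\log N,$$
so Proposition 12 yields the right clusters. ∎

*Proof of Theorem 2.* Generate $2DI+2$ independent $\lambda$-samples, where $I=\lceil\log_2\log_2N\rceil$. Then $\lambda$ is at least $\gamma$ times a positive constant depending only on $D$. Apply Proposition 10 to the first $2DI$ samples. Let $\Delta$ be its distance bound, with the constant taken to be at least $16$. For large $C_D$, Proposition 11 applies to the last two samples, and Proposition 12 applies as before. ∎

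*Proof of Theorem 3.* (1) If $a>1/2$, apply Theorem 1. If $a'>1/2$, generate one $\lambda$-sample with $\lambda=(p-q)/2$, and compute (6) with $F=V$ for all pairs of left vertices. By Hoeffding's inequality, with high probability this estimates every $\operatorname{dist}(c_u,c_{u^*})$ within $3\lambda^{-2}\sqrt{n\log N}=o(n^{a'})$. Each of these distances is either $0$ or at least $n^{a'}$, so the estimates determine the left clusters. Proposition 12 gives the right clusters.

(2) Choose $\zeta$ with $\max\{a,a'\}<\zeta<1/2$. Take $G(2n,q/p)$ with a planted clique $Q$ of size $\lceil n^\zeta\rceil$. Split its vertices into fixed halves $U$ and $V$, and keep each edge between the halves independently with probability $p$. Given $Q$, the result is a bipartite block model with parameters $p,q$ and clusters
$$U_1=Q\cap U,\qquad V_1=Q\cap V,\qquad U_2=U\setminus Q,\qquad V_2=\emptyset.$$
With high probability $\ell,\delta\ge n^\zeta/3$. An algorithm as in (1) would then return $U_1$ and $V_1$, and hence $Q$.

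(3) Let $V_1=\emptyset$ and $|V_2|=\delta$, and reveal both sets. Put each left vertex into $U_1$ or $U_2$ by a fair coin, so that $\ell\ge m/3$ with high probability. Finding the labels then consists of $m$ independent binary testing problems.

Under either label, a vertex is adjacent to all of $V_2$ with probability at least $q^\delta\ge m^{-1/2}$, and its other edges carry no information. Each problem thus has Bayes error at least $1/(2\sqrt m)$. Even allowing the two labels to be swapped, the partition is recovered with probability at most $2(1-1/(2\sqrt m))^m=o(1)$. ∎
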